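# TIME–MEMORY TRADEOFFS FOR LISTING ALL OPTIMAL PARTIAL TRANSPORTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The OT-profile of two discrete distributions records the least cost of transporting a mass of $\alpha$, for every $\alpha$. For $n$ points and a profile with $K$ linear pieces, Phatak et al. (2023) compute the profile, and an optimal plan at each breakpoint, in essentially $n^2K$ time. We prove unconditionally that no algorithm with near-linear working memory can list these plans polynomially faster when $K\le n$. More generally, a randomized algorithm with a read-only cost matrix, $M\ge n$ bits of memory and running time $T$ satisfies $T+n^2=\tilde\Omega(n^2K(n/M)^{1+\varepsilon})$ for every fixed $\varepsilon>0$. This holds even if the entries of different plans are printed in any order. When only probes of the cost matrix are counted, the bound is nearly tight: for polynomially bounded data and $M\ge n\log^6n$, $\tilde O(n^2+n^3K/M)$ probes suffice. Both results extend to approximation. The parameter $K$ becomes $1/\sqrt\delta$ for additive error $\delta\ge 1/n^2$, and $1/\delta$ for plans that are optimal after changing each cost by at most $\delta\ge1/n$. Finally, computing only the profile takes $\tilde\Theta(nK)$ bits of two-party communication for $K\le n$, whereas one value takes $\tilde O(n)$.

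## 1 INTRODUCTION

Let $\nu$ be a distribution of supplies on a set $B$ and $\mu$ a distribution of demands on a set $A$, where $|A|+|B|\le n$. Assume that the total supply $S$ is at most the total demand. A *plan* $\sigma:B\times A\to\mathbb R_{\ge0}$ has marginals bounded by $\nu$ and $\mu$. Its mass is $|\sigma|=\sum\sigma(b,a)$ and its cost is $w(\sigma)=\sum c(b,a)\sigma(b,a)$, where $c(b,a)\in[0,1]$. A plan is *optimal* if it is cheapest among plans of its mass. The *OT-profile* $\omega(\alpha)$ is the cost of an optimal plan of mass $\alpha\in[0,S]$. It is convex and piecewise linear.

In outlier detection and positive-unlabelled learning, the right value of $\alpha$ is not known beforehand. This led Phatak et al. (2023) to compute all optimal partial transports together. Their exact algorithm spends one shortest-path search and one maximum flow on each of the $K$ pieces. With the flow algorithm of Chen et al. (2022), it takes $n^{2+o(1)}K$ time. Their approximation algorithm, built on that of Lahn et al. (2019), takes $O(n^2/\delta+n/\delta^2)$ time. Faster methods are known for uniform masses on the line (Angrick et al., 2026).

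Both general algorithms may read the whole cost matrix again for each plan, although a plan needs only $O(n)$ words. In this paper, we ask when that repeated work can be avoided. The recent refutation of the APSP hypothesis (Alman & Vassilevska Williams, 2026) is a reason to want an answer that uses no hardness assumption.

**Listings:** A *listing* is a sequence of plans $0=\sigma_0,\sigma_1,\dots,\sigma_J$ of increasing mass, with $|\sigma_J|=S$. Linear interpolation between consecutive plans gives a plan $\sigma^\alpha$ of every mass $\alpha$. We take $J\le n^3$, since printing more plans already takes longer than all our lower bounds. We consider three tasks, each with a parameter $\kappa$.

| Listing | Requirement on every $\sigma^\alpha$ | $\kappa$ |
|---|---|---|
| exact | optimal; $\omega$ is promised to have at most $K$ pieces | $K$ |
| $\delta$-stable | optimal for some costs $c_\alpha$ within $\delta$ of $c$ in every entry | $1/\delta$ |
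| $\delta$-optimal | $w(\sigma^\alpha)\le\omega(\alpha)+\delta S$ | $1/\sqrt\delta$ |

The last row is the approximation guarantee stated by Phatak et al. The middle row is the stronger property that their relaxed dual feasibility conditions give, after the masses are rounded. Each task has a solution with $O(n\kappa)$ nonzero entries.

**Model:** Masses are positive integers bounded by $n^{O(1)}$, and costs are multiples of $1/W$ with $W=n^{O(1)}$. The masses and $W$ are known, and $1/\delta$ is an integer. A *program* makes $T$ steps and keeps an $M$-bit state between steps. In each step it probes one cost, updates its state and may print tuples $(i,b,a,\sigma_i(b,a))$. It knows the step number, and computation is free. It must print every nonzero entry of the listing once, in any order.

A randomized program is a distribution over programs that is correct on each input with probability at least $2/3$. This is the standard branching program model. Its lower bounds apply to the running time of a random-access machine with read-only input, write-only output and $M$ bits of working memory. Logarithms are binary, $n$ is large, and tildes hide powers of $\log n$.

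**Our Contributions:**

- We prove one lower bound for all three tasks.

  **Theorem 1.1.** *Fix $\varepsilon>0$, and let $1\le\kappa\le n\le M$. Every randomized program for any of the three tasks satisfies*
  $$T+n^2=\tilde\Omega\big(n^2\kappa\,(n/M)^{1+\varepsilon}\big).$$

  Thus, with $\tilde O(n)$ memory and one reading of the input included, the tasks need $\tilde\Omega(n^2K)$, $\tilde\Omega(n^2/\delta)$ and $\tilde\Omega(n^2/\sqrt\delta)$ time. For $K=n$ the bound is cubic, while the input and output have quadratic size.

- We show that the tradeoff is tight in this model, up to the additive $n^2$, logarithms and the factor $(M/n)^\varepsilon$.

  **Theorem 1.2.** *Let $1\le\kappa\le n$ and $M\ge n\log^6n$. Each task has a deterministic program with $T=O(n^2)+\tilde O(n^3\kappa/M)$ probes.*

  For stable listings, a variant of the algorithm of Lahn et al. meets the near-linear-memory lower bound in actual running time, up to logarithms (Lemma 5.3).

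- We show that the profile alone is harder than one transport cost. Suppose the supply points are split between two parties, each of whom knows the costs at its own points. One value of $\omega$ then needs only $\tilde O(n)$ bits of communication (Blikstad et al., 2022; see Lemma 5.2).

  **Theorem 1.3.** *For $12\le K\le n$, computing a profile with at most $K$ pieces requires $\Omega(nK)$ bits of randomized communication, even with unit masses, and $\tilde O(nK)$ bits suffice. For $\delta\le1/(12n)$, approximating the profile within $\delta S$ everywhere requires $\Omega(\min\{n^2,1/\delta\})$ bits.*

Theorem 1.1 concerns explicit plans, not implicit representations or profile values alone. Its instances use two different masses and have non-unique optimal plans, so it does not cover uniform masses or inputs in general position. Theorem 1.2 bounds probes and stored bits, but not the computation between probes.

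**Related work:** We use the time-segmentation method of Borodin & Cook (1982). The closest lower bound we know is that of Chakraborty et al. (2018). They show that a Boolean matrix–vector product query needs $\Omega(n^3/M)$ probes when $M\in[n,n^2/4]$ bits are stored beside the matrix. Their query algorithm must return one whole product at a time, whereas our programs know all the subproblems in advance and may interleave them. Chakrabarti & Chen (2017) study tradeoffs for a card game as a simplified model of matching. For a single approximate plan, Assadi et al. (2022) achieve $\tilde O(n^2/\delta)$ time with linear memory. We know of no earlier unconditional $n^{2+\Omega(1)}$ bound for listing $O(n)$ optimal partial transports.

## 2 PRELIMINARIES

Unless stated otherwise, we multiply all costs by $W$ to make them integers. For a point $p$, let $\mathrm{free}_\sigma(p)$ be the part of its mass that $\sigma$ does not use. A *dual solution* is a number $\lambda$ together with weights $y\ge0$ on the points, such that every *slack* $s(b,a)=c(b,a)+y(b)+y(a)-\lambda$ is non-negative. The *gap* of a plan is
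$$g(\sigma)=\sum_{b,a}s(b,a)\sigma(b,a)+\sum_p y(p)\,\mathrm{free}_\sigma(p)=w(\sigma)-\lambda|\sigma|+\sum_p y(p)\,\mathrm{mass}(p).\tag{1}$$
The gap is non-negative and affine in $\sigma$. If $g(\pi)=0$, then $\pi$ is optimal, and $g(\sigma)=w(\sigma)-w(\pi)$ whenever $|\sigma|=|\pi|$.

**An instance with rounds:** We build an instance that repeatedly sends mass through one network and withdraws it. Such withdrawals also drive the examples of Zadeh (1973). Take a directed graph $G=(V,E)$, an integer $d\ge1$, and sets $X_k,Y_k\subseteq V$ for *rounds* $k=1,\dots,R$.

Each $v\in V$ gives a supply point $v^+$ and a demand point $v^-$, both of mass 1. Each round gives supply points $b_k,b'_k$ and demand points $a_k,a'_k$, all of mass $d$. The costs are:

- $0$ on $(v^+,v^-)$ for $v\in V$, and on $(u^+,v^-)$ for $uv\in E$;
- $4k-1$ on $(b_k,v^-)$ for $v\in X_k$, and on $(v^+,a_k)$ for $v\in Y_k$;
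- $8k$ on $(b_k,a'_k)$ and $(b'_k,a_k)$;
- $W=8R+3$ on every other edge.

For $0\le k\le R$, let $\iota_k$ send one unit on every edge $(v^+,v^-)$, and $d$ units on $(b_j,a'_j)$ and $(b'_j,a_j)$ for each $j\le k$.

Call the instance *linked* if, for every $k$, we have $|X_k|=|Y_k|=d$ and there are $d$ vertex-disjoint paths from $X_k$ to $Y_k$. A path may be a single vertex. In this case, obtain $\pi_k$ from $\iota_{k-1}$ as follows. For each of these paths $v_0,\dots,v_h$, replace the edges $(v_i^+,v_i^-)$ by
$$(b_k,v_0^-),\ (v_0^+,v_1^-),\ \dots,\ (v_{h-1}^+,v_h^-),\ (v_h^+,a_k).$$

For $0\le\tau\le4R+1$, set $\lambda=2\tau$ and
$$y(v^\pm)=\tau,\qquad y(b_j)=y(a_j)=(\tau-4j+1)_+,\qquad y(b'_j)=y(a'_j)=(\tau-4j-1)_+.$$
The four kinds of edges, taken in round $j$, have slack
$$0,\qquad(4j-1-\tau)_+,\qquad(4j-1-\tau)_++(4j+1-\tau)_+,\qquad\text{at least }1.\tag{2}$$
So this is a dual solution. Write $g_\tau$ for its gap.

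**Lemma 2.1.** *The profile of a linked instance has $2R+1$ pieces, and $g_{4k}(\pi_k)=0$ for every $k$. If a listing has $w(\sigma^\alpha)\le\omega(\alpha)+\gamma$ at $\alpha=|\pi_k|$, then some listed plan has $g_{4k}\le\gamma$.*

*Proof.* By (2), $g_0$ vanishes on the empty plan and on $\iota_0$. Likewise, $g_{4k-1}$ vanishes on $\iota_{k-1}$ and $\pi_k$, $g_{4k}$ on $\pi_k$, and $g_{4k+1}$ on $\pi_k$ and $\iota_k$. Thus $0,\iota_0,\pi_1,\iota_1,\dots,\pi_R,\iota_R$ is an exact listing, with slopes $0$ and $8k\pm2$. For the last claim, $g_{4k}(\sigma^\alpha)\le\gamma$ by (1), and $\sigma^\alpha$ is a convex combination of two listed plans. □

We will use the following facts at $\tau=4k$.

**(F)** The points $v^+$, $b_k$, and $b'_j,a'_j$ for $j<k$ have weight at least 1. Every edge at $b'_j$ or $a'_j$, other than $(b'_j,a_j)$ and $(b_j,a'_j)$, has slack at least 1.

## 3 LOWER BOUND FOR EXACT LISTINGS

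We hide more than $M$ random bits in $G$, each at a position that takes many probes to find. In each round, the optimal plan reveals many parities of these bits. We choose the parities so that no small set of bits determines many of them.

We first need a Ruzsa–Szemerédi graph. The following lemma is a simple form of the construction of Alon et al. (2012), and is proved in Section 7.1.

**Lemma 3.1.** *Fix $D\ge3$. For every integer $C\ge2$, there is a bipartite graph with $L=C^D$ vertices on each side whose edges are partitioned into $t$ induced matchings of size $\rho$, where $\rho=\Omega(L/C^2)$ and $t\rho=\Omega(L^2/C^2)$.*

We call these matchings *pages*. Choose $\ell\ge1$ with $L\ell\le n$, and put
$$m=\rho\ell,\qquad Q=tm,\qquad r=256\lceil\log n\rceil.$$

**The network:** We first build a directed graph $\Gamma$ with $r$ stages. Each stage is a store followed by a router.

The *store* of stage $j$ has nodes $\mathrm{in}(u,h)$, $\mathrm{mid}(u',h)$ and $\mathrm{out}(u,h)$. Here $u$ is a left vertex and $u'$ a right vertex of the graph in Lemma 3.1, and $h\in[\ell]$. For each edge $f=uu'$, choose a permutation $\varphi_{j,f}$ of $[\ell]$. For each $h$, add the arcs
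$$\mathrm{in}(u,h)\to\mathrm{mid}(u',\varphi_{j,f}(h))\to\mathrm{out}(u,h).$$
This two-arc path is the *cell* $(j,f,h)$. Its second arc carries a bit $z_{j,f,h}$. All other arcs of $\Gamma$ carry the bit 0. A page has $m$ cells in each stage, and there are $rQ$ cells in total. The permutations and bits are independent and uniform, and form the *secret*.

A *router* is a Beneš network (see Leighton, 1992). For a power of two $P$, this is a layered graph of size $O(P\log P)$ with $P$ inputs and $P$ outputs, in which node-disjoint paths realize any bijection between inputs and outputs. Take $L\ell\le P<2L\ell$ and subdivide every arc, so that such paths form an induced subgraph. Identify the out-nodes of the store with distinct inputs. Identify the in-nodes of the next store, if there is one, with distinct outputs.

The graph $G$ has two vertices $(x,0),(x,1)$ for each node $x$ of $\Gamma$. An arc $x\to x'$ with bit $z$ gives the arcs $(x,\beta)\to(x',\beta\oplus z)$ for $\beta=0,1$. Let $o_1,\dots,o_m$ be distinct outputs of the last router. Add vertices $e_1,\dots,e_m$, with arcs from $(o_i,0)$ and $(o_i,1)$ to $e_i$. Then $|V|=O(L\ell\log^2n)$.

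**The rounds:** A *schedule* chooses one page for every round and stage, and numbers its cells from 1 to $m$. The *chain* $(k,i)$ consists of the $r$ cells numbered $i$ in round $k$. Its *parity* is the XOR of their bits. We fix a schedule, independently of the secret, using the next lemma (proof in Section 7.1).

**Lemma 3.2.** *For $R\le n$, there is a schedule in which every set of at most $rQ/128$ cells contains fewer than $5Q$ whole chains.*

In round $k$, keep the store nodes whose first coordinate is an endpoint of the chosen page. Since the page is induced, these nodes induce exactly its $m$ cells. In each router, keep disjoint paths joining cell $i$ to cell $i$ of the next stage, or to $o_i$ in the last stage. The kept nodes induce $m$ disjoint paths in $\Gamma$. Let $x_1,\dots,x_m$ be their first nodes, and let $F_k$ contain both copies of every node that is not kept. Set
$$X_k=F_k\cup\{(x_i,0):i\in[m]\},\qquad Y_k=F_k\cup\{e_i:i\in[m]\},\qquad d=|F_k|+m.$$

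These sets do not depend on the secret, and $d$ does not depend on $k$. The instance is linked: use one-vertex paths in $F_k$, and the unique path from $(x_i,0)$ to $e_i$ in $G-F_k$. That path visits $(o_i,\beta)$, where $\beta$ is the parity of chain $(k,i)$. We call $((o_i,\beta)^+,e_i^-)$ the *true edge* of the chain.

**Lemma 3.3.** *In any plan $\sigma$, at most $2g_{4k}(\sigma)$ chains of round $k$ have mass at most $1/2$ on their true edge.*

*Proof.* Call an edge *regular* if its cost is $0$ or $4k-1$. For $b\in\{v^+:v\in V\}\cup\{b_k\}$, let $\Delta(b)$ be the mass of $b$ that is not sent on regular edges.

By (2), such mass is free, lies on an edge of slack at least 1, or lies on an edge $(v^+,a_j)$ with $j<k$. The mass of the last kind that enters $a_j$ is at most $d-\sigma(b'_j,a_j)$. This is the mass of $b'_j$ that is free or lies on its other edges. By (F), we have charged everything to distinct terms of (1) with coefficient at least 1. Hence $\sum_b\Delta(b)\le g_{4k}(\sigma)$.

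Let $V_i$ be the vertex set of the path from $(x_i,0)$ to $e_i$, without $e_i$. Consider a regular edge leaving $v^+$ with $v\in V_i$. It is either the true edge, or it ends at some $u^-$ with $u\in X_k$ or $u\in V_i\setminus X_k$. The last set has only $|V_i|-1$ elements. Therefore
$$1-\sigma(\text{true edge of }(k,i))\le\sum_{v\in V_i}\Big(\Delta(v^+)+\sum_{u\in X_k}\sigma(v^+,u^-)\Big).$$
The $d$ points $u^-$ with $u\in X_k$ receive $d-\Delta(b_k)$ from $b_k$, so they receive at most $\Delta(b_k)$ from elsewhere. The right-hand sides thus sum over $i$ to at most $g_{4k}(\sigma)$. The left-hand sides are non-negative, and the lemma follows. □

The next lemma says that a short computation cannot predict many parities (proof in Section 7.1). Put $T_0=\lfloor Q\ell/15\rfloor$.

**Lemma 3.4.** *Consider a decision tree that makes at most $T_0$ probes. The probability over the secret that it names $5Q$ distinct chains and guesses their parities with at most $Q/1024$ errors is at most $2^{1-Q/2048}$.*

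Call a listing *accurate* if, for every round $k$, it contains a plan with $g_{4k}\le2^{-16}m$.

**Lemma 3.5.** *Suppose $1\le R\le n$ and $Q\ge2^{11}(M+6n\log n)$. A randomized program that prints an accurate listing with probability at least $2/3$ has $T+n^2\ge Rm\ell/300$.*

*Proof.* By averaging, fix a deterministic program that succeeds with probability at least $2/3$ over the secret.

Given indices $I=(i_1,\dots,i_R)$, we read guesses from the output. A printed entry of plan $i_k$ with mass greater than $1/2$ on $((o_i,\beta)^+,e_i^-)$ is a guess that chain $(k,i)$ has parity $\beta$. In a successful run, no chain gets two guesses, because $e_i^-$ has mass 1. By Lemma 3.3, there is also a choice of $I$ for which all but $2^{-15}Rm$ chains get a correct guess.

Cut the run into $\lceil T/T_0\rceil$ segments of at most $T_0$ steps. Suppose there are at most $Rm/(10Q)$ segments. Within each segment, group consecutive guesses into batches of $5Q$ and discard the remainder. At most $Rm/2$ guesses are discarded, so a successful run has at least $Rm/(20Q)$ batches. One of them has at most $20\cdot2^{-15}Q\le Q/1024$ errors.

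Now fix $I$, a segment, the state at its start and a batch number. That batch is then the output of a decision tree with at most $T_0$ probes. There are at most $n^{4n}\cdot n^2\cdot2^M\cdot n^2$ such choices. By Lemma 3.4, the success probability is at most
$$n^{4n+4}\,2^{M+1-Q/2048}<2/3,$$
a contradiction. Hence $T+T_0\ge T_0Rm/(10Q)\ge Rm\ell/300$. Finally, $T_0\le t\rho\ell^2\le(L\ell)^2\le n^2$. □

**Proof of Theorem 1.1 for exact listings:** Fix $D\ge3$ with $6/(D-2)\le\varepsilon$. For large constants $c_0$ and then $c_1$, set
$$C=\Big\lceil\big(c_1(M/n)\log^3n\big)^{1/(D-2)}\Big\rceil,\qquad \ell=\Big\lfloor\frac{n}{c_0L\log^2n}\Big\rfloor,\qquad R=\Big\lfloor2^{-23}\,\frac{\kappa m}{n}\Big\rfloor.\tag{3}$$
Since $C^{D+4}=\tilde O((M/n)^{1+\varepsilon})$, it suffices to prove $T+n^2=\tilde\Omega(\kappa n^2/C^{D+4})$. If $\ell=0$, then $C^D=\tilde\Omega(n)$ and this holds because $\kappa\le n$.

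Suppose $\ell\ge1$. The choice of $c_0$ gives $|V|\le n/4$, so the instance has $2|V|+4R\le n$ points. Lemma 3.1 gives
$$m=\Omega\Big(\frac n{C^2\log^2n}\Big),\qquad Q=\Omega\Big(\frac{C^{D-2}n}{\log^2n}\Big)=\Omega(c_1M\log n).$$
So $Q$ is large enough for Lemma 3.5. If $R\ge1$, then by Lemma 2.1 the profile has $2R+1\le K$ pieces and every exact listing is accurate, so Lemma 3.5 applies. If $R=0$, we use $m\ell\le n^2$. In both cases,
$$T+n^2=\Omega((R+1)m\ell)=\Omega(\kappa m^2\ell/n)=\tilde\Omega(\kappa n^2/C^{D+4}).\qquad\square$$

## 4 LOWER BOUNDS FOR APPROXIMATE LISTINGS

We keep the parameters (3), with the appropriate $\kappa$. To finish Theorem 1.1, we need only show that both kinds of approximate listing are accurate when $R\ge1$. Note that $W\le11R$ and $S=|V|+2Rd\le Rn$. Fix $k$, let $\sigma$ be the interpolated plan of mass $|\pi_k|$, and put $\gamma=w(\sigma)-w(\pi_k)=g_{4k}(\sigma)$. By Lemma 2.1, it suffices to show $\gamma\le2^{-16}m$.

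**Additive error:** Here $\delta=\kappa^{-2}$. In integer units,
$$\gamma\le\delta SW\le11\delta R^2n\le11\cdot2^{-46}m^2/n\le2^{-16}m.$$

**Stability:** Here $\delta=\kappa^{-1}$, and $\sigma$ is optimal for costs within $\delta W$ of $c$. Comparing it with $\pi_k$ under those costs gives
$$\gamma\le\delta W\|\sigma-\pi_k\|_1=2\delta W\sum_{b,a}\big(\pi_k(b,a)-\sigma(b,a)\big)_+.$$
The edges of $\pi_k$ that meet a point $v^\pm$ carry a total of $|V|+d\le2|V|$. Its other edges are $(b'_j,a_j)$ and $(b_j,a'_j)$ for $j<k$. By (F), the shortfall of $\sigma$ on each of these two families is at most $\gamma$. Hence $\gamma\le4\delta W(|V|+\gamma)$. Since
$$8\delta W\le88\delta R\le2^{-16}m/n\le1,$$
we get $\gamma\le8\delta W|V|\le2^{-16}m$. This completes the proof of Theorem 1.1. □

The theorem also holds for metric costs. In the original units, replace $c$ by $(1+c)/2$, and put distance 1 between distinct points on the same side. All distances then lie in $[1/2,1]$, so the triangle inequality holds. Optimal plans are unchanged, and $\delta$ changes by a factor of 2.

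## 5 UPPER BOUNDS

Order the $N\le n^2$ entries of the cost matrix. A *threshold query* is a vector $\theta\in\mathbb R^N$. Its answer is the first entry $e$ with $c_e<\theta_e$, together with $c_e$, or "none". Answering one query directly may take $N$ probes. We show that a whole sequence of queries costs only a constant factor more.

Blikstad et al. (2022) use queries of this kind for matchings. With Boolean entries, a position found to be a non-edge never needs another probe. With weights, its threshold may rise many times. We therefore predict the final threshold by a weighted vote, in the manner of Littlestone & Warmuth (1994).

**Lemma 5.1.** *A deterministic procedure that makes at most $q\ge1$ threshold queries can be simulated by a program with $8N$ probes and $O(q\log^2n)$ bits of memory.*

*Proof.* The procedure has at most $2^H$ transcripts, where $1\le H=O(q\log n)$. If $H>N/2$, store the whole matrix. Otherwise, put $\eta=H/N\le1/2$.

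An entry *passes* a query if the answer is a later entry or "none". For a transcript $\Pi$, let $\Theta_e(\Pi)$ be the largest threshold that $e$ passes, or $-\infty$ if there is none. The true transcript $\Pi^*$ has $\Theta_e(\Pi^*)\le c_e$ for all $e$.

Give every transcript weight 1, and start with lower bounds $\beta_e=0$. To answer a query $\theta$, scan the entries in order until one is below its threshold. No probe is needed if $c_e$ has been recorded or if $\beta_e\ge\theta_e$. Otherwise, let $x$ be a weighted median of $\Theta_e(\Pi)$ over all transcripts, and probe $e$.

- If $c_e\ge\max\{\theta_e,x\}$, the probe is *quiet*. Set $\beta_e=\max\{\theta_e,x\}$. Multiply the weight of every transcript with $\Theta_e(\Pi)>x$ by $1+\eta$.
- Otherwise, record $c_e$. Set the weight of every transcript with $\Theta_e(\Pi)>c_e$ to zero.

At most $q$ records have $c_e<\theta_e$, since each such record ends a query. Let $X$ be the number of other records. Each of them has $c_e<x$, and so removes at least half of the total weight. Let $P$ be the number of quiet probes. Each multiplies the total weight by at most $1+\eta/2$.

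The weight of $\Pi^*$ is never set to zero. Suppose a quiet probe of $e$, with median $x$, is followed by another quiet probe of $e$. At the later probe, $e$ passes a threshold greater than $x$. So the earlier probe increased the weight of $\Pi^*$. This applies to all but at most $N$ quiet probes, and therefore
$$(1+\eta)^{P-N}\le2^{H-X}(1+\eta/2)^P.$$
Taking logarithms and using $3\eta/4\le\ln(1+\eta)\le\eta$ gives
$$\eta P/4+X\ln2\le(1+\ln2)H.$$
Thus $P\le7N$ and $X\le3H$. No entry is recorded twice, so there are at most $8N$ probes.

The program stores only the step number and value of each record, which takes $O((q+H)\log n)$ bits. The update after a quiet probe does not use the probed value. Hence the weights, the bounds and the position in the procedure can all be recovered by replaying the simulation from the records. □

The next lemma is the cutting-plane argument of Blikstad et al. (2022), adapted to partial transport. Its proof is in Section 7.2.

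**Lemma 5.2.** *For an integer $\alpha\in[0,S]$, the value $\omega(\alpha)$ and an optimal plan of mass $\alpha$ can be found with $O(n\log^2n)$ threshold queries.*

**Proof of Theorem 1.2:** We return to costs in $[0,1]$. By the integrality of minimum-cost flows, the breakpoints of $\omega$ are integers and its slopes are multiples of the cost unit. The slopes lie in $[0,1]$, because a plan of mass less than $S$ can be extended on a single edge. Starting at $\alpha=0$, we repeatedly choose an integer $\alpha'>\alpha$, print an optimal plan of that mass, and continue from $\alpha'$.

- *Exact:* Let $\alpha'$ be the end of the current piece. There are at most $K$ moves.
- *Stable:* Round the costs down to multiples of $\delta$, and list exactly. There are at most $1/\delta+1$ moves.
- *Additive:* Take the largest $\alpha'\le\min\{S,\alpha+\lceil\sqrt\delta S\rceil\}$ such that the slope rises by at most $\sqrt\delta$ within $(\alpha,\alpha')$. Every move but the last has length at least $\sqrt\delta S$ or raises the right derivative by more than $\sqrt\delta$. So there are $O(1/\sqrt\delta)$ moves, the usual rate for convex functions (Rote, 1992). The interpolation error is zero if $\alpha'=\alpha+1$. Otherwise $\alpha'-\alpha\le2\sqrt\delta S$, and the error is at most $\sqrt\delta(\alpha'-\alpha)/4\le\delta S$.

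By binary search and Lemma 5.2, a move takes $O(n\log^3n)$ queries. Apply Lemma 5.1 to groups of $\Theta(M/(n\log^5n))$ moves. Between groups, keep only $\alpha$ and the plan index. Each group takes $O(n^2)$ probes, and there are $O(\kappa)$ moves in all. □

For stable listings, known techniques also bound the running time (proof in Section 7.2).

**Lemma 5.3.** *For $\delta\ge1/n$, a $\delta$-stable listing can be computed in $O(n^2\delta^{-1}\log n)$ time on a random-access machine with $O(n)$ words of working memory.*

A $\delta$-stable listing is $2\delta$-optimal. For additive error and near-linear memory, this leaves a gap between $n^2/\sqrt\delta$ and $n^2/\delta$ in running time, although not in probes.

## 6 COMPUTING THE OT-PROFILE ALONE

**Proof of Theorem 1.3:** The parties can answer a threshold query with $O(\log n)$ bits by exchanging their first violated entries. The exact procedure of Section 5 therefore gives the upper bound.

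For the lower bounds, use the instance of Section 2 with $E=\emptyset$, $d=1$ and $|V|=\lfloor n/4\rfloor$. Alice holds the points $b_k$, and so knows the sets $X_k$. Bob holds the other supply points, and so knows the sets $Y_k$. These sets are now arbitrary. Put $\alpha_k=|\iota_{k-1}|+1$.

If $v\in X_k\cap Y_k$, replace $(v^+,v^-)$ in $\iota_{k-1}$ by $(b_k,v^-)$ and $(v^+,a_k)$. This shows $\omega(\alpha_k)\le w(\iota_{k-1})+8k-2$.

If $X_k\cap Y_k=\emptyset$, take $\lambda=8k$ and the following weights:

- $(y(v^-),y(v^+))$ is $(4k+1,4k-1)$ for $v\in X_k$, and $(4k-1,4k+1)$ otherwise;
- for $j<k$, $y(b_j)=y(a_j)=4(k-j)+2$ and $y(b'_j)=y(a'_j)=4(k-j)-2$;
- all other weights are zero.

All slacks are non-negative, and $\iota_{k-1}$ has gap zero. By (1), $\omega(\alpha_k)\ge w(\iota_{k-1})+8k$.

The number $w(\iota_{k-1})$ is known to both parties. So the profile, even with error less than 1, decides set disjointness on the universe $[R]\times V$. This needs $\Omega(Rn)$ bits of randomized communication (Razborov, 1992).

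For the exact problem, take $R=\lfloor K/12\rfloor$. The slopes are integers in $[0,W]$, so there are at most $8R+4\le K$ pieces. For approximation, take $R=\lfloor\min\{n/8,1/(12\delta n)\}\rfloor$, which gives $\delta SW\le11\delta nR<1$. □

In particular, an exact algorithm with $M$ bits of memory that streams the matrix row by row needs $\Omega(nK/M)$ passes, even if it prints only the profile.

## 7 APPENDIX

### 7.1 DETAILS FOR SECTION 3

**Proof of Lemma 3.1:** Let both sides be copies of $[C]^D$. Distances between them take at most $DC^2$ values. Join $u$ to $u'$ when their distance is the most frequent value $\Delta$. This gives at least $L^2/(DC^2)$ edges.

Group the edges by $u+u'$ into at most $2^DL$ classes. The endpoints in one class lie on a sphere of diameter $\Delta$ about the common midpoint. On that sphere, only antipodal points are at distance $\Delta$. So each class is an induced matching.

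Split the classes into pages of size $\rho=\lceil L/(2^{D+1}DC^2)\rceil$ and delete the leftover edges. At most $(\rho-1)2^DL<L^2/(2DC^2)$ edges are deleted. □

**Proof of Lemma 3.2:** First choose the pages independently and uniformly. Fix a family of at most $rt/64$ pairs (stage, page). Call a round *heavy* for the family if at least $r/2$ of its pairs belong to it. The expected number of such pairs is at most $r/64$. By the Chernoff bound, a round is heavy with probability at most $(e/32)^{r/2}\le2^{-3r/2}$. The probability that some family has $t$ heavy rounds is at most $2^{rt}R^t2^{-3rt/2}<1$. Fix pages for which this does not happen.

Next, number the cells independently and uniformly for each round and stage. Let $Z$ be a set of at most $rQ/128$ cells. The pairs with more than half of their cells in $Z$ form a family of size at most $rt/64$. The rounds that are heavy for this family contain fewer than $tm=Q$ chains.

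Every other round has at least $r/2$ stages in which $Z$ holds at most half of the chosen page. In such a stage, any $x$ prescribed numbers all fall in $Z$ with probability at most $2^{-x}$. So any $4Q$ prescribed chains from these rounds all lie in $Z$ with probability at most $2^{-2rQ}$. A union bound over $Z$ and the chains gives
$$2^{rQ}(Rm)^{4Q}2^{-2rQ}\le(n^82^{-r})^Q<1.$$
Hence some numbering leaves fewer than $Q+4Q$ chains inside every such $Z$. □

**Proof of Lemma 3.4:** A *test* names a cell $(j,f,h)$ and an index $h'$. If $\varphi_{j,f}(h)=h'$, it *finds* the cell and returns $z_{j,f,h}$. Otherwise it misses. Every cost that depends on the secret is determined by one test. So we may assume that the tree makes at most $T_0$ tests.

We first bound the number of cells found. The count resembles the encoding argument of Chakraborty et al. (2018). Fix all the bits, and fix $Q$ positions in the sequence of tests. Suppose that the first $Q$ distinct cells are found at exactly these positions. Then all answers up to the last of these positions are determined: a test on a cell already found has a known answer, and any other test misses unless it is at a chosen position. This event therefore prescribes $Q$ values of the permutations.

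A uniform permutation of $[\ell]$ takes $x$ prescribed values with probability at most $(\ell-x)!/\ell!\le(\ell!)^{-x/\ell}\le(e/\ell)^x$. Thus at least $Q$ cells are found with probability at most
$$\binom{T_0}{Q}(e/\ell)^Q\le(e^2/15)^Q\le2^{-Q}.$$

Now condition on the permutations, and on a leaf at which fewer than $Q$ cells were found and $5Q$ distinct chains are named. The bits of the other cells remain independent and uniform. We extract independent parities by a peeling argument, as in the hashing scheme of Siegel (2004).

Let $Z$ start as the set of found cells. While $|Z|\le rQ/128$, Lemma 3.2 gives a named chain that is not contained in $Z$. Select it and add its $r$ cells to $Z$. Since initially $|Z|<Q\le rQ/256$, we select $p>Q/256$ chains.

Each selected chain has a cell that was not found and lies on no earlier selected chain. So the $p$ parities are independent and uniform. By Hoeffding's inequality, at most $Q/1024<p/4$ of the guesses for them are wrong with probability at most $e^{-p/8}\le2^{-Q/2048}$. Adding the two probabilities proves the lemma. □

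### 7.2 DETAILS FOR SECTION 5

**Proof of Lemma 5.2:** In integer units, $\omega(\alpha)$ is an integer. By duality, it is the maximum of $\lambda\alpha-\sum_p y(p)\,\mathrm{mass}(p)$ over dual solutions. Some maximizer has all coordinates in $[0,W]$: take $\lambda$ to be a slope of $\omega$ at $\alpha$, and truncate the optimal weights at $\lambda$.

We show how to decide whether $\omega(\alpha)\le F$, for an integer $F$. Let $c'$ agree with $c$ on the entries returned so far and equal $W$ elsewhere, so that $c'\ge c$. If the optimum for $c'$ is at most $F$, we have a plan of true cost at most $F$.

Otherwise, consider the polytope of dual solutions for $c'$ with $\lambda\in[-1,W]$, $y\le W+1$ and objective at least $F+1/2$. It contains a cube of side $n^{-O(1)}$, obtained from a maximizer by decreasing $\lambda$ and increasing the weights slightly. Query the thresholds $\lambda-y(b)-y(a)$ at its centroid. The answer "none" proves $\omega(\alpha)>F$. Any other answer adds a constraint that excludes the centroid, which leaves at most a $1-1/e$ fraction of the volume (Grünbaum, 1960).

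The volume starts at no more than $n^{O(n)}$ and is at least $n^{-O(n)}$ while the process continues. So it ends after $O(n\log n)$ queries. Binary search over $F\in[0,SW]$ completes the proof. □

**Proof of Lemma 5.3:** We follow the phases of Lahn et al. (2019), and keep the plan sparse by cancelling cycles, as Assadi et al. (2022) do. Take $c\in[0,1]$ and use the costs $\bar c=\lceil c/\delta\rceil$. Maintain a plan and an integer dual solution for $\bar c$, both initially zero, with this invariant: free points have weight zero, and support edges have slack at most 1.

Lowering the cost of every support edge by its slack makes the gap zero. After multiplication by $\delta$, the lowered costs are within $\delta$ of $c$. So every plan that satisfies the invariant meets the stability requirement.

An arc $b\to a$ is *admissible* if its edge has slack 0. An arc $a\to b$ is admissible if its edge is in the support and has slack 1. Each phase has two steps.

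*First step:* Augment along admissible paths from free supply points to free demand points until none is left. Print the plan if its mass has grown, and stop if that mass is $S$.

*Second step:* Let $Z$ be the set reachable from free supply points by admissible arcs. Add 1 to $\lambda$ and to the weights on $(A\cap Z)\cup(B\setminus Z)$.

The second step changes no weight of a free point. It lowers by 1 the slacks from $B\cap Z$ to $A\setminus Z$, which were positive. It raises by 1 the slacks from $B\setminus Z$ to $A\cap Z$, which were zero on the support. So the invariant is preserved. Afterwards no admissible arc enters $Z$, and augmentations never create admissible arcs. The admissible graph therefore stays acyclic.

The edge between a free supply point and a free demand point forces $\lambda\le1/\delta$, so there are $O(1/\delta)$ phases. The plans at the start and end of a first step satisfy the invariant for the same dual solution, and so do their convex combinations. Hence the listing is $\delta$-stable.

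After each augmentation, the support has $O(n)$ edges. Restore it to a forest by shifting mass around cycles of the support until none is left. This preserves the marginals and the invariant, creates no admissible arc, and takes $O(n\log n)$ time with dynamic trees (Sleator & Tarjan, 1983).

Each augmentation saturates a free point or removes a support edge of slack 1, so a phase has $O(n)$ augmentations. Depth-first search with one advancing pointer per point finds all of their paths in $O(n^2)$ steps, each costing $O(\log n)$ time. A phase thus takes $O(n^2\log n)$ time and $O(n)$ words. □
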